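# On the vanishing of the terms in the n-point formula for the log-gas at rational temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** At inverse temperature $\beta=p/q$, Okounkov's formula writes the $n$-point correlation function of the log-gas as a sum of integrals of squared renormalized Bessel functions. We find the order of vanishing of each of these Bessel functions at every configuration of the $n$ points. The irreducible components of their zero schemes have multiplicities equal to products of rational Kirkman numbers. The proof rests on a basis theorem for Jack polynomials in variables of non-resonant complex multiplicity.

---

Place $N$ particles on the unit circle with Gibbs weight $\prod_{i<j}|z_i-z_j|^{2\beta}$, where $\beta=p/q$ is a positive fraction in lowest terms. According to Okounkov [Ok], the bulk limit of the $n$-point correlation function is
$$
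|V(y)|^{2\beta}\sum_{\lceil n/q\rceil\le l\le n}\ \int_{[0,1]^{lp}}dx\int_{[0,\infty)^{lq-n}}d\xi\ \ \mathcal G_l(x|\xi)\,\bigl|\widetilde F_l(x|\xi;iy)\bigr|^2. \tag{1.1}
$$
Here $V$ is the Vandermonde determinant and $\mathcal G_l$ is a positive weight independent of $y$. The $l$-th term comes from states with $lp$ quasi-holes and $lq-n$ quasi-particles.

For $l>\lceil n/q\rceil$, let $R(n,l)$ be the rectangular diagram with
$$
(l-1)p+1\ \text{ rows and }\ (l-1)q-n+1\ \text{ columns}.
$$
For $l\le\lceil n/q\rceil$, put $R(n,l)=\varnothing$. The renormalized Bessel function is the series
$$
\widetilde F_l(x|\xi;y)=\sum_{\mu\supset R(n,l),\ \mu\not\supset R(n,l+1)}C_\mu\,P_\mu(x|\xi)\,P_\mu(y@\beta),\qquad C_\mu\ne0. \tag{1.2}
$$
The $P_\mu$ are Jack polynomials with parameter $\theta=1/\beta$, and $y@\beta$ means that each $y_i$ is counted $\beta$ times (see Section 2).

It is observed in [Ok] that $\widetilde F_l=O(\|y\|^{|R(n,l)|})$ as $y\to0$. We ask which collisions of the points $y_i$ switch off the $l$-th term, and how strongly.

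Regard (1.2) as a formal series in $x,\xi$. Its coefficients generate an ideal
$$
J(n,l)\subset\Lambda_n:=\mathbb C[y_1,\dots,y_n]^{S_n}.
$$
For $l<\lceil n/q\rceil$, put $J(n,l)=\Lambda_n$. The *order* of $\widetilde F_l$ at $a\in\mathbb C^n$ is the least order of vanishing of its coefficients at $a$. Set
$$
K(n)=\frac1q\binom qn\binom{p+n-1}{n-1}.
$$
These are the rational Kirkman numbers of [ARW]. For $q<p$ they count the faces of the rational associahedron.

Finally, take a closed walk in $\mathbb C$ with $q$ steps $+1$ and $p$ steps $-q/p$, in any order. Mark $n$ of the steps $+1$. We call the set of their starting points a *wheel*.

Our **main result** has three parts.

**(A)** *Let $\lceil n/q\rceil\le l\le n$. Let $a\in\mathbb C^n$ have $m$ distinct coordinates, repeated $n_1,\dots,n_m$ times. Then, locally at $a$,*
$$
J(n,l)=\sum_{\substack{l_1+\dots+l_m=l\\0\le l_i\le n_i}}J(n_1,l_1)\cdots J(n_m,l_m), \tag{1.3}
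$$
*where the $i$-th factor is taken in the $i$-th group of variables. The order of $\widetilde F_l$ at $a$ is the minimum of $\sum_i|R(n_i,l_i)|$ over the same set of indices. In particular, $\widetilde F_l(\,\cdot\,;a)$ is identically zero if and only if $l>\sum_i\lceil n_i/q\rceil$.*

**(B)** *Let $\lceil n/q\rceil\le l<n$. The irreducible components of the subscheme of $\mathbb C^n/S_n$ defined by $J(n,l+1)$ correspond to the partitions $n=n_1+\dots+n_l$ with $1\le n_i\le q$. Such a component has multiplicity*
$$
K(n_1)\cdots K(n_l).
$$

**(C)** *Let $2\le n\le q$. Then $J(n,2)$ is spanned by the top-degree parts of the symmetric polynomials that vanish on all wheels. The Hilbert series of $\Lambda_n/J(n,2)$ is*
$$
\frac1{1-t^n}\begin{bmatrix}q-1\\n-1\end{bmatrix}\sum_{j=0}^{p}t^{j(q-n+1)}\begin{bmatrix}j+n-2\\j\end{bmatrix}, \tag{1.4}
$$
*where the brackets are Gaussian binomial coefficients in $t$.*

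By (A), the exponent in Okounkov's estimate is always exact. Also, $\widetilde F_n$ is divisible by $V(y)^{(p+1)(q-1)}$ and, for $n\ge2$, by no higher power. As an example of (B), for $\beta=2/5$ clusters of $1,2,3,4,5$ points contribute the factors $1,6,12,10,3$.

The orders in (A) are those of the integrands in (1.1). We make no claim about orders after integration over the unbounded range of $\xi$. Nor do we compute the Hilbert series of $J(n,l)$ for $l\ge3$.

The closest earlier results concern the case where the rectangle is a single column. The ideal $J(q,2)$ is generated by the coefficients of $t^{p+1},t^{p+2},\dots$ in $\prod(1-ty_i)^{p/q}$. Modulo translations, the quotient is the ring of Fantechi, Göttsche and van Straten [FGS], whose dimension is the rational Catalan number $K(q)$. It is also the spherical part of a finite-dimensional module over the rational Cherednik algebra [BEG, G]. The ideals $J(lq,l+1)$ are studied in depth in [EGL]. Wheels with $n=q$ are an additive form of those of [FJMM].

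Formulas for the whole correlation function at every $\beta>0$, and its asymptotics at collisions, are given in [AN, Fa]. They do not involve the separate terms of (1.1).

Section 2 recalls what we need about Jack polynomials. Section 3 proves the basis theorem, which holds for every $\theta>0$. Part (A) is proved in Section 4, and parts (B) and (C) in Section 5.

## 2. Jack polynomials, fat hooks, and zero squares

### 2.1. Jack polynomials

The facts in this subsection come from [M, Ch. VI], with $\theta=1/\alpha>0$.

The polynomials $P_\lambda(u_1,\dots,u_j)$ are orthogonal on the torus $\mathbb T^j$ for the measure
$$
d\omega_j=\prod_{a<i}|u_a-u_i|^{2\theta}\prod_a\frac{du_a}{2\pi\sqrt{-1}\,u_a}.
$$
They satisfy $P_{\nu+(L^j)}=(u_1\cdots u_j)^LP_\nu$.

A product $P_\mu P_\nu$ of Jack symmetric functions contains $P_{\mu\cup\nu}$ with nonzero coefficient. Every other $P_\lambda$ in it satisfies $\lambda\supset\mu$ and $\lambda>\mu\cup\nu$ in dominance order.

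For two sets of variables, write
$$
P_\lambda(y',y'')=\sum_{\mu,\nu} c^\lambda_{\mu\nu}P_\mu(y')P_\nu(y''). \tag{2.1}
$$
Then $c^\lambda_{\mu\nu}\ne0$ exactly when $P_\lambda$ occurs in $P_\mu P_\nu$. If $\lambda=(L^j)$, orthogonality on $\mathbb T^j$ shows that this happens exactly when $\mu$ is the *complement* of $\nu$. This means that $\mu$ is obtained by removing a rotated copy of $\nu$ from the lower right corner of $\lambda$.

### 2.2. Variables with multiplicity

Let $\kappa\in\mathbb C\setminus\{0\}$ and $c=\kappa\theta$. Denote by
$$
f_\lambda=P_\lambda(y_1,\dots,y_d@\kappa)\in\Lambda_d
$$
the image of $P_\lambda$ under the specialization of power sums $\mathsf p_k\mapsto\kappa\sum y_i^k$. This specialization is onto $\Lambda_d$. Put
$$
G(u)=\prod_{i=1}^d(1-y_i/u)^{-c}.
$$
The Cauchy identity becomes
$$
\prod_{a=1}^jG(u_a)=\sum_\lambda b_\lambda f_\lambda\,P_\lambda(u_1^{-1},\dots,u_j^{-1}),\qquad b_\lambda>0. \tag{2.2}
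$$
The binomial formula ([OO]; [Ok, (2.10)]) reads
$$
f_\lambda(1+y_1,\dots,1+y_d)=\sum_{\mu\subset\lambda}b_{\lambda\mu}\,f_\mu(y)\prod_{(i,j)\in\lambda/\mu}\bigl(dc+j-1-(i-1)\theta\bigr). \tag{2.3}
$$
Here $b_{\lambda\mu}>0$, because it is a positive multiple of the $\theta$-dimension of $\lambda/\mu$; see [OO].

Define
$$
I_d(j,L)=\operatorname{span}\{f_\lambda:\lambda\supset(L^j)\}.
$$
By 2.1 this is an ideal of $\Lambda_d$. *It is generated by those $f_\lambda$, $\lambda\supset(L^j)$, for which $\lambda$ has exactly $j$ rows.* To see this, write a general $\lambda$ as $\mu\cup\nu$, where $\mu$ consists of the first $j$ rows. Then expand $P_\mu P_\nu$ and use descending induction in dominance order.

### 2.3. Fat hooks

Let $\mathbf H(r,s)$ be the set of diagrams that avoid the square $(r+1,s+1)$. The polynomial $P_\lambda(x_1,\dots,x_r|\xi_1,\dots,\xi_s)$ is defined by the specialization
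$$
\mathsf p_k\mapsto\sum_i x_i^k-\theta^{-1}\sum_j(-\theta\xi_j)^k. \tag{2.4}
$$
By [SV, §5], the kernel of (2.4) is spanned by the $P_\lambda$ with $\lambda\notin\mathbf H(r,s)$.

By [Ok, Lemma 3.2], if $c^\lambda_{\mu\nu}\neq0$, $\mu\in\mathbf H(r_1,s_1)$ and $\nu\in\mathbf H(r_2,s_2)$, then $\lambda\in\mathbf H(r_1+r_2,s_1+s_2)$.

### 2.4. Levels

The log-gas corresponds to $\theta=q/p$, $\kappa=\beta$ and $c=1$. For $d=n$, the factors in (2.3) vanish exactly at the *zero squares* $(lp+1,lq-n+1)$, $l\ge n/q$. These are the lower right corners of the rectangles $R(n,l+1)$.

Let $\operatorname{lev}_n(\lambda)$ be the largest $l$ with $R(n,l)\subset\lambda$. The sum (1.2) runs over the diagrams of level $l$. They lie in $\mathbf H(lp,lq-n)$, so their polynomials $P_\mu(x|\xi)$ are linearly independent. They also include the generators found in 2.2. Hence
$$
J(n,l)=\operatorname{span}\{f_\lambda:\operatorname{lev}_n(\lambda)\ge l\}. \tag{2.5}
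$$
We take (2.5) as the definition of $J(n,l)$ for all $l\ge0$.

Two rules follow from 2.2 and 2.3:

* **(L1)** The coefficient of $f_\mu$ in (2.3) is nonzero exactly when $\mu\subset\lambda$ and $\operatorname{lev}_n(\mu)=\operatorname{lev}_n(\lambda)$.
* **(L2)** If $c^\lambda_{\mu\nu}\ne0$, then $\operatorname{lev}_{n_1+n_2}(\lambda)\le\operatorname{lev}_{n_1}(\mu)+\operatorname{lev}_{n_2}(\nu)$.

### 2.5. Shifted Jack polynomials

For a partition $\mu$, put
$$
\Phi(u)=\prod_{i\ge1}\frac{(u-\mu_i+i\theta)(u+(i-1)\theta)}{(u-\mu_i+(i-1)\theta)(u+i\theta)}.
$$
For $k\ge1$, the coefficient of $u^{-k-1}$ in $\log\Phi$ is a shifted symmetric function of $\mu$ with top term $\theta\mathsf p_k$. These coefficients therefore freely generate the algebra $\Lambda^*$ of shifted symmetric functions.

The shifted Jack polynomial $P^*_\lambda\in\Lambda^*$ has top term $P_\lambda$, and $P^*_\lambda(\mu)=0$ unless $\lambda\subset\mu$ [KS, OO].

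## 3. A basis modulo the ideal of a rectangle

In this section $\theta>0$ and $\kappa\ne0$ are arbitrary. Let $e_1,\dots,e_d$ be the elementary symmetric polynomials in $y$.

**Theorem 3.1.** *Let $d,k,L$ be positive integers. The algebra $\Lambda_d/I_d(k,L)$ is finite-dimensional if and only if*
$$
ic+b-a\theta\ne0\quad\text{for all integers}\quad1\le i\le d,\quad0\le a<k,\quad0\le b<L. \tag{3.1}
$$
*In that case it has the basis*
$$
e_1^{m_1}\cdots e_d^{m_d}\,f_\lambda,\qquad m_1+\dots+m_d<L, \tag{3.2}
$$
*where $\lambda$ has fewer than $k$ parts, all between $L$ and $L+d-1$. Its Hilbert series is then*
$$
\begin{bmatrix}L+d-1\\d\end{bmatrix}\sum_{j=0}^{k-1}t^{jL}\begin{bmatrix}j+d-1\\j\end{bmatrix}, \tag{3.3}
$$
*and its dimension is $\binom{k+d-1}d\binom{L+d-1}d$.*

For $\theta=1$ the generators of the ideal are maximal minors, and (3.3) has the shape given by the Eagon–Northcott complex [EN]. For general $\theta$ we use integrals in place of determinants.

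The plan is to write the elements of $I_d(j,L)/I_d(j+1,L)$ as integrals and to find two kinds of relations among them. The relations depend on $L$ as a real parameter, and this allows an induction on $d$.

### 3.1. Integrals and exact terms

Fix $d,j\ge0$ and a real number $L>0$. Put
$$
\mathcal P=\Lambda_d\otimes\mathbb C[u_1,\dots,u_j]^{S_j},\qquad Z(u)=\prod_{i=1}^d(u-y_i),\qquad\widetilde Z=Z\cdot\frac{uG'}G=c\,(d\cdot Z-uZ').
$$
A *family* is a tuple $g=(g_a)$ of polynomials in the $u$'s over $\Lambda_d$, one for each variable $u_a$, such that $\sigma g_a=g_{\sigma(a)}$ for every permutation $\sigma$. We write $ug=(u_ag_a)$, $\chi_a=Z(u_a)g_a$ and $\partial_a=\partial/\partial u_a$.

Let
$$
W=\prod_{a=1}^jG(u_a)\,u_a^{L-(j-1)\theta}\prod_{a<i}(u_a-u_i)^{2\theta},
$$
and define $\nabla g=W^{-1}\sum_au_a\partial_a(W\chi_a)$. Explicitly,
$$
\nabla g=\sum_a\Bigl((u_a\partial_a+L)\chi_a+\widetilde Z(u_a)g_a\Bigr)+\theta\sum_{a<i}\frac{u_a+u_i}{u_a-u_i}(\chi_a-\chi_i)\ \in\mathcal P. \tag{3.4}
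$$
Let $\mathcal N$ be the $\Lambda_d$-module of all $\nabla g$, and $\mathcal N'$ the submodule of all $\nabla(ug)$.

If $d=0$ and every $g_a$ equals a homogeneous symmetric polynomial $h$, then $\nabla g=(\deg h+jL)h$. Hence
$$
\mathcal N=\mathcal P\qquad\text{for }d=0,\ j\ge1. \tag{3.5}
$$

For integer $L$ and $h\in\mathcal P$, set
$$
\mathcal I[h]=\int_{\mathbb T^j}h\prod_au_a^LG(u_a)\,d\omega_j,\qquad|y_i|<1.
$$
By (2.2), $\mathcal I[P_\nu]$ is a positive multiple of $f_{\nu+(L^j)}$. So $\mathcal I$ maps $\mathcal P$ onto $I_d(j,L)$. Integration by parts gives $\mathcal I[\mathcal N]=0$. It is legitimate because the density of $\omega_j$ is absolutely continuous in each variable.

### 3.2. Relations from an extra variable

Add a variable $u_0$. For an integer $b<L$, put $\rho=L-b+j\theta>0$. Define a linear functional on polynomials in $\tau$ by $\langle\tau^m\rangle=(\rho+\theta)_m/(\rho)_m$. For $0\le a\le j$, consider the formal series in $1/u_0$
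$$
S_a=u_0^{-\rho-\theta}\Bigl\langle\frac{1-\tau}{1-\tau u_a/u_0}\prod_{i=1}^j(1-\tau u_i/u_0)^{-\theta}\Bigr\rangle. \tag{3.6}
$$
Put
$$
\Omega=W\,G(u_0)\,u_0^{L-(j-1)\theta}\prod_{i=1}^j(u_0-u_i)^{2\theta}.
$$
Then $\Omega S_a/W$ is $u_0^b$ times a power series in $1/u_0$ with polynomial coefficients. For a family $g$ in $u_0,\dots,u_j$, define
$$
\psi_b(g)=\text{constant term in $u_0$ of }\ \frac\Omega W\sum_{a=0}^jg_aS_a .
$$
This is an element of $\mathcal P$. Let $\mathcal U_b$ be the graded $\Lambda_d$-module of all $\psi_b(g)$, and $\mathcal V_b$ the submodule of all $\psi_b(ug)$. We write $\mathcal V_b(j,L)$, $\mathcal N(j,L)$, and so on, when the parameters matter.

For $\theta<0$, $\rho+\theta>1$ and $u_0>\max_{i\ge1}|u_i|$, the substitution $w=u_0/\tau$ gives
$$
S_a=\frac1{B(\rho+\theta,-\theta)}\int_{u_0}^\infty w^{j\theta-\rho}\prod_{i=0}^j(w-u_i)^{-\theta}\,\frac{dw}{w-u_a}. \tag{3.7}
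$$
The coefficients of (3.6) are rational in $\theta$ and $\rho$, with poles only at $\rho=0,-1,\dots$. Identities derived from (3.7) therefore hold for our values of the parameters.

These Jordan–Pochhammer integrals solve a Knizhnik–Zamolodchikov system. The Dunkl operator appears below through the correspondence of Matsuo and Cherednik [Ma, C].

The proof of the theorem needs four lemmas.

**Lemma 3.2.** *If $b+1<L$, then $\mathcal V_b=\mathcal U_{b+1}$.*

*Proof of Lemma.* Let $S'_a$ be the series (3.6) for $b+1$. In (3.7), use
$$
\frac{u_a}{w-u_a}=\frac w{w-u_a}-1,
$$
and integrate the second term by parts. This gives
$$
u_aS_a=\frac{\rho-1}{\rho+\theta-1}\Bigl(S'_a+\frac\theta{L-b-1}\sum_iS'_i\Bigr).
$$
The prefactor is positive. The map $g_a\mapsto g_a+\frac\theta{L-b-1}\sum_ig_i$ is invertible on families, since its eigenvalues are positive. ∎

**Lemma 3.3.** *For $d\ge1$ and $b<L$, we have $(dc+b-j\theta)\,e_d\,\mathcal U_b\subset\mathcal V_b+\mathcal N$.*

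*Proof of Lemma.* From (3.7),
$$
\partial_iS_a=\theta\,\frac{S_a-S_i}{u_a-u_i}\qquad(i\ne a).
$$
Since $S_a$ is homogeneous of degree $-\rho-\theta$, it follows that
$$
u_a\partial_aS_a=-(\rho+\theta)S_a-\theta\sum_{i\ne a}u_i\frac{S_a-S_i}{u_a-u_i}.
$$
We also have
$$
u_a\partial_a\log\Omega=L-(j-1)\theta+\frac{\widetilde Z(u_a)}{Z(u_a)}+2\theta\sum_{i\ne a}\frac{u_a}{u_a-u_i}.
$$
Collecting the coefficient of each $S_a$, we obtain
$$
\sum_{a=0}^ju_a\partial_a(\Omega\chi_aS_a)=\Omega\sum_{a=0}^j(Dg)_aS_a,
$$
where $Dg$ is the family
$$
(Dg)_a=(b-j\theta)\chi_a+\widetilde Z(u_a)g_a+u_a\Bigl(\partial_a\chi_a+\theta\sum_{i\ne a}\frac{\chi_a-\chi_i}{u_a-u_i}\Bigr). \tag{3.8}
$$
Divide by $W$ and take the constant term in $u_0$. On the left, the summand $a=0$ disappears. The other summands give $\nabla g'$, where $g'_a$ is the constant term of $\Omega g_aS_a/W$. Thus
$$
\psi_b(Dg)=\nabla g'. \tag{3.9}
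$$
Finally, $\widetilde Z(0)=dc\,Z(0)$ and $Z(0)=\pm e_d$. So $(Dg)_a$ differs from $\pm(dc+b-j\theta)e_dg_a$ by a multiple of $u_a$. ∎

**Lemma 3.4.** *If $L$ is an integer, then $\mathcal I[\mathcal V_{L-1}]\subset I_d(j+1,L)$.*

*Proof of Lemma.* Let $\phi$ be a Laurent polynomial in $u_0,\dots,u_j$ that is symmetric in $u_1,\dots,u_j$. Identify it with the Laurent family whose $0$-th member is $\phi$. Define the number
$$
\ell(\phi)=\mathcal I[\psi_{L-1}(\phi)],
$$
where both $\mathcal I$ and $\psi_{L-1}$ are taken with $d=0$. The functional $\ell$ is supported in degree $1-(j+1)L$.

For general $d$ and a polynomial family $g$ with complex coefficients, (2.2) gives
$$
\mathcal I[\psi_{L-1}(ug)]=\sum_\lambda b_\lambda f_\lambda\ \ell\bigl(u_0g_0P_\lambda(u_0^{-1},\dots,u_j^{-1})\bigr).
$$
We must show that these values of $\ell$ vanish unless $\lambda\supset(L^{j+1})$. They are continuous in $\theta>0$, so we may assume that $\theta$ is irrational.

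Identity (3.9) holds for Laurent families as well. It gives $\ell(D\phi)=0$, where now
$$
D=L-1-j\theta+u_0\partial_0+\theta\sum_{i=1}^j\frac{u_0}{u_0-u_i}(1-s_{0i})
$$
and $s_{0i}$ exchanges $u_0$ and $u_i$. This operator is symmetric in $L^2(\omega_{j+1})$: it differs from Heckman's operator [H] by a real combination of the identity and the $s_{0i}$.

The operator $D$ sends a monomial $u^\eta$ to
$$
\bigl(L-1-j\theta+\eta_0+\theta\,\#\{i:\eta_i<\eta_0\}\bigr)u^\eta
$$
plus other monomials. Each of these either has smaller $\sum\eta_i^2$, or is a permutation of $u^\eta$ with larger $\eta_0$. So $D$ is triangular on an exhausting sequence of finite-dimensional spaces.

A diagonal entry vanishes only if $\eta_0=1-L$ and all other $\eta_i\le-L$. In degree $1-(j+1)L$ this leaves only
$$
\phi_0=u_0(u_0\cdots u_j)^{-L},
$$
and indeed $D\phi_0=0$. In this degree the image of $D$ is therefore $\phi_0^\perp$. Since $D$ commutes with permutations of $u_1,\dots,u_j$, we conclude that $\ell(\phi)=0$ whenever $\phi\perp\phi_0$.

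The scalar product of $u_0g_0P_\lambda(u^{-1})$ with $\phi_0$ is
$$
\int g_0\,(u_0\cdots u_j)^L\,\overline{P_\lambda}\ d\omega_{j+1}.
$$
Here $g_0$ may be replaced by its symmetrization. By orthogonality the integral vanishes unless $\lambda\supset(L^{j+1})$. ∎

### 3.3. Sending variables to zero

For $1\le m\le j$, let $\mathcal F^m\subset\mathcal P$ consist of the elements that vanish at $u_m=\dots=u_j=0$. Put $\mathcal F^0=\mathcal P$ and $\mathcal F^{j+1}=0$.

For $h\in\mathcal F^m$, let $\pi_mh$ be obtained by setting $u_{m+1}=\dots=u_j=0$ and dividing by $u_1\cdots u_m$. This identifies $\mathcal F^m/\mathcal F^{m+1}$ with the space $\mathcal P$ in $m$ variables. The inverse map takes a symmetric lift and multiplies it by the elementary symmetric polynomial $E_m(u)$. Set
$$
L_m=L+1+(j-m)\theta.
$$

**Lemma 3.5.** *For $0\le m\le j$ and $b<L$:*

(a) $\pi_m(\mathcal V_b\cap\mathcal F^m)\supset\mathcal V_b(m,L_m)$;

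(b) $\pi_m(\mathcal N'\cap\mathcal F^m)\supset\mathcal N(m,L_m)$;

(c) $\mathcal V_{-1}=\mathcal P$.

*Proof of Lemma.* (a) Let $g'$ be a family in $u_0,\dots,u_m$. Lift it to a family $\tilde g$ in $u_0,\dots,u_j$, and put
$$
g_a=u_a\,E_m(u_i:i\ne a)\,\tilde g_a.
$$
All $g_a$ vanish when at most $m$ of the variables $u_0,\dots,u_j$ are nonzero. So $\psi_b(g)\in\mathcal V_b\cap\mathcal F^m$.

On $u_{m+1}=\dots=u_j=0$ we have $g_a=u_0\cdots u_m\,g'_a$ for $a\le m$, and $g_a=0$ otherwise. The triples $(j,L,b)$ and $(m,L_m,b+1)$ give the same $\rho$, so the series (3.6) restrict to each other. Therefore $\pi_m\psi_b(g)=\psi_{b+1}(g')$, the right side being taken with parameters $(m,L_m)$. Now apply Lemma 3.2.

(b) We may assume $m\ge1$. Lift a family $g'$ in $u_1,\dots,u_m$ to $\tilde g$, and put
$$
g_a=u_a\,E_{m-1}(u_i:i\ne a)\,\tilde g_a .
$$
Restrict (3.4) to a coordinate subspace. A pair with $u_a=u_i=0$ contributes nothing, because $(\chi_a-\chi_i)/(u_a-u_i)$ is a polynomial. All other terms can be computed from the restrictions of the $g_a$. This shows that $\nabla g\in\mathcal F^m$.

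On $u_{m+1}=\dots=u_j=0$, each pair $a\le m<i$ contributes $\theta\chi_a$. This raises $L$ by $(j-m)\theta$. Taking out the factor $u_1\cdots u_m$ raises it by a further $1$. So $\pi_m\nabla g=\nabla g'$, with parameter $L_m$.

(c) Use induction on the total degree, for all $j$ and $L$ at once. For $j=0$ we have $\psi_{-1}(u_0)=1$, so the claim holds. In general, (a) shows that $\mathcal V_{-1}\cap\mathcal F^m$ maps onto $\mathcal F^m/\mathcal F^{m+1}$ in the given degree. For $m=0$ this follows from the case $j=0$. For $m\ge1$ it follows from the inductive hypothesis, since $\pi_m$ lowers the degree. ∎

### 3.4. Proof of Theorem 3.1

Suppose (3.1) fails for some $i$. By (2.3) in $i$ variables, every $f_\lambda$ with $\lambda\supset(L^k)$ vanishes on the line
$$
y_1=\dots=y_i,\qquad y_{i+1}=\dots=y_d=0.
$$
So the quotient is infinite-dimensional.

Now assume (3.1). For $d'\le d$, $j<k$, $-1\le b<L$ and real $L'\ge L$, put
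$$
M_b(d',j,L')=\mathcal P/(\mathcal N+\mathcal V_b),
$$
all formed with these parameters. We claim that for $d'\ge1$ this space is spanned by the elements
$$
e_1^{m_1}\cdots e_{d'}^{m_{d'}}\,h,\qquad m_1+\dots+m_{d'}\le b, \tag{3.10}
$$
where $h$ is a product of at most $d'-1$ of the polynomials $E_1,\dots,E_j$.

We use induction on $d'$ and then on $b$. We have $M_{-1}=0$ by Lemma 3.5(c). For $b\ge0$, Lemmas 3.2 and 3.3 and condition (3.1) give an exact sequence
$$
M_{b-1}\xrightarrow{\ e_{d'}\ }M_b\longrightarrow M_b/e_{d'}M_b\longrightarrow0.
$$
The image of the first map is spanned by the elements (3.10) with $m_{d'}\ge1$.

Reduction modulo $e_{d'}$ means setting $y_{d'}=0$. It turns $G$ into the function $G$ for $d'-1$ variables, and $Z$ into $u$ times the polynomial $Z$ for $d'-1$ variables. So the last term of the sequence is $\mathcal P/(\mathcal N'+\mathcal V_b)$, formed with $d'-1$ variables.

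By Lemma 3.5(a,b), this space has a filtration whose $m$-th layer is a quotient of $M_b(d'-1,m,L'_m)$. The layer is lifted by multiplication by $E_m$. If $d'=1$, then by (3.5) only the layer $m=0$ survives, and it is spanned by $1$. If $d'>1$, the inductive hypothesis applies. In both cases we get elements (3.10) with $m_{d'}=0$. This proves the claim.

Take $d'=d$, $L'=L$ and $b=L-1$. By Lemma 3.4, $\mathcal I$ maps $M_{L-1}$ onto $I_d(j,L)/I_d(j+1,L)$. The polynomials $h$ in (3.10) span the same space as the $P_\nu(u_1,\dots,u_j)$ with $\nu_1\le d-1$. So this quotient is spanned by the elements (3.2) in which $\lambda$ has $j$ parts. Taking $j=0,\dots,k-1$, we see that the elements (3.2) span $\Lambda_d/I_d(k,L)$. Their degrees have generating function (3.3).

It remains to prove independence. For all but countably many $\kappa$, condition (3.1) holds for every $k$. Then the elements (3.2), with no bound on the number of parts, span $\Lambda_d$. Their generating function is
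$$
\prod_{i=1}^d\frac{1-t^{L+i-1}}{1-t^i}\cdot\prod_{i=1}^d\frac1{1-t^{L+i-1}}=\prod_{i=1}^d\frac1{1-t^i}.
$$
So they form a basis of $\Lambda_d$. Those with at least $k$ parts span $I_d(k,L)$. This proves (3.3) for such $\kappa$.

The $f_\lambda$ are polynomial in $\kappa$. At any other $\kappa$, the dimension of a graded piece of $I_d(k,L)$ can therefore only drop. So the Hilbert series of the quotient is at least (3.3), coefficient by coefficient, and our spanning set is a basis. ∎

## 4. Behavior of $J(n,l)$ near a collision

From now on $\theta=q/p$ and $\kappa=\beta$.

Split the variables into groups of sizes $n_1,\dots,n_m$, and put
$$
\mathcal R=\Lambda_{n_1}\otimes\dots\otimes\Lambda_{n_m}\supset\Lambda_n.
$$
Call an ideal of $\mathcal R$ *stable* if it is preserved whenever polynomials $\varphi_1,\dots,\varphi_m$ are chosen and each variable $y$ of the $i$-th group is replaced by $\varphi_i(y)$. For $m=1$ this defines stable ideals of $\Lambda_n$.

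**Proposition 4.1.** *The smallest stable ideal of $\mathcal R$ containing $J(n,l)$ is*
$$
\sum_{l_1+\dots+l_m=l}J(n_1,l_1)\otimes\dots\otimes J(n_m,l_m). \tag{4.1}
$$

We first treat a single group.

**Lemma 4.2.** *$J(n,l)$ is the smallest stable ideal of $\Lambda_n$ containing $f_{R(n,l)}$.*

*Proof of Lemma.* We may assume that $R(n,l)=(L^j)$ is nonempty.

Given a polynomial $\varphi$, write $\varphi(u)^k=\sum_i\gamma_{ki}u^i$. Consider the endomorphism $\mathsf p_k\mapsto\sum_i\gamma_{ki}\mathsf p_i$ of the algebra of symmetric functions, with $\mathsf p_0=n\beta$. On $\Lambda_n$ it induces the substitution $y_i\mapsto\varphi(y_i)$.

For $r=j-1$ and $s=L-1$ we have $r-s/\theta=n\beta$. So under (2.4) the same endomorphism induces the substitution of $\varphi$ into the variables $x_i$ and $-\theta\xi_i$. It therefore preserves the kernel of (2.4). By 2.3, $J=J(n,l)$ is stable.

Conversely, a stable ideal is preserved by $X_k=\sum_iy_i^{k+1}\partial/\partial y_i$ for $k\ge1$. The expression
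$$
(X_k+u^{k+1}\partial_u)\log G(u)
$$
is a polynomial that vanishes at $y=0$. Let $\mathfrak m=(e_1,\dots,e_n)$, and let $\nabla_0$ be the operator (3.4) for $d=0$. For $h\in\mathbb C[u]^{S_j}$, integration by parts gives
$$
X_k\,\mathcal I[h]\equiv\mathcal I\bigl[\nabla_0(u^kh)\bigr]\pmod{\mathfrak mJ}.
$$
The families $(u_a^kh)$, $k\ge1$, span all families of the form $ug$. By Lemma 3.5(b) and (3.5), their images under $\nabla_0$ span all homogeneous symmetric polynomials of positive degree. By induction on the degree, $J$ is generated by $\mathcal I[1]$ under multiplication and the operators $X_k$. Finally, $\mathcal I[1]$ is a positive multiple of $f_{R(n,l)}$. ∎

*Proof of Proposition.* Splitting off one group at a time, we may assume $m=2$. The ideal (4.1) is stable by the Lemma. It contains $J(n,l)$ by (L2). This settles the case $l\le\lceil n/q\rceil$, where $J(n,l)$ is the unit ideal.

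Let $l>\lceil n/q\rceil$. Then $l\ge\lceil n_1/q\rceil+\lceil n_2/q\rceil$, so in (4.1) it suffices to take $l_i\ge\lceil n_i/q\rceil$. Fix such $l_1,l_2$, and write $R=R(n,l)$ and $R_i=R(n_i,l_i)$. By the Lemma, it is enough to show that every stable ideal containing $f_R$ contains $f_{R_1}\otimes f_{R_2}$.

Such an ideal contains the coefficient of $t_1^{|R_1|}t_2^{|R_2|}$ in
$$
f_R(1+t_1y',\ t_2y'').
$$
Expand this polynomial by (2.1) and then by (2.3). The coefficient is a sum of multiples of $f_\eta(y')f_\nu(y'')$, indexed by triples $(\mu,\eta,\nu)$ with
$$
c^R_{\mu\nu}\ne0,\qquad\eta\subset\mu,\qquad|\eta|=|R_1|,\qquad|\nu|=|R_2|.
$$
By (L1) and (L2), a triple can contribute only if
$$
\operatorname{lev}_{n_1}(\eta)+\operatorname{lev}_{n_2}(\nu)\ge l.
$$
The sizes of $\eta$ and $\nu$ force these levels to be at most $l_1$ and $l_2$. Hence $\eta=R_1$ and $\nu=R_2$, and $\mu$ is the complement of $R_2$ in $R$.

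It remains to check that this single triple does contribute. We have $R_2\subset R$, so $c^R_{\mu R_2}\ne0$. By (L2), $\operatorname{lev}_{n_1}(\mu)\ge l_1$.

On the other hand, $\mu$ does not contain the square $(l_1p+1,\ l_1q-n_1+1)$. If $R_2\ne\varnothing$, this square is the upper left corner of the removed rectangle. If $R_2=\varnothing$, it lies to the right of $R$. So $\operatorname{lev}_{n_1}(\mu)=l_1$, and by (L1) the multiplier of $f_{R_1}\otimes f_{R_2}$ is nonzero. ∎

*Proof of (A).* Group the variables according to the distinct coordinates $a_1,\dots,a_m$ of $a$. Let $\mathcal O$ be the localization of $\mathcal R$ at $a$.

By Proposition 4.1, the ideal (4.1) is generated by the results of substituting $\varphi_1,\dots,\varphi_m$ into elements $f\in J(n,l)$. Given $M$, choose one polynomial $\varphi$ that agrees with each $\varphi_i$ to order $M$ at $a_i$. Then $f(\varphi(y_1),\dots,\varphi(y_n))$ lies in $J(n,l)$, and it agrees with the given generator to order $M$ at $a$. By Krull's intersection theorem, the generator lies in $J(n,l)\mathcal O$. So $J(n,l)$ and (4.1) generate the same ideal of $\mathcal O$.

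By (2.3), $J(1,l)=0$ for $l\ge2$. Taking a point $a$ with distinct coordinates, we deduce that $J(n,l)\ne0$ exactly when $l\le n$. This gives (1.3).

By Lemma 4.2 it also follows that $f_{R(n,l)}\ne0$ for $l\le n$. The ideal $J(n,l)$ is homogeneous and translation invariant. So its order at every point $(z,\dots,z)$ is exactly $|R(n,l)|$. Applying this to each factor in (1.3) gives the formula for the order at $a$. That order is zero exactly when one can choose all $l_i\le\lceil n_i/q\rceil$. ∎

## 5. Multiplicities and wheels

*Proof of (C).* Let $2\le n\le q$, so that $J=J(n,2)=I_n(p+1,\,q-n+1)$. Let $\Lambda_n^0\subset\Lambda_n$ be the subalgebra of translation invariant polynomials. Then $\Lambda_n=\Lambda_n^0[e_1]$. By Lemma 4.2, $J=J^0\Lambda_n$, where $J^0=J\cap\Lambda^0_n$.

Setting $y_n=0$ maps $J$ onto $I_{n-1}(p+1,\,q-n+1)$. It also identifies $\Lambda_{n-1}$ with the algebra of translation invariant polynomials that are symmetric in $y_1,\dots,y_{n-1}$. This algebra is a free $\Lambda_n^0$-module with generators of degrees $0,1,\dots,n-1$. Hence
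$$
\operatorname{Hilb}\bigl(\Lambda_{n-1}/I_{n-1}(p+1,q-n+1)\bigr)=\frac{1-t^n}{1-t}\operatorname{Hilb}\bigl(\Lambda_n^0/J^0\bigr).
$$

In this case condition (3.1) reads $i+b\ne aq/p$, where $1\le i+b\le q-1$. It holds because $p$ and $q$ are coprime. Theorem 3.1 now gives (1.4), and
$$
\dim\Lambda_n^0/J^0=\frac1n\binom{q-1}{n-1}\binom{p+n-1}{n-1}=K(n). \tag{5.1}
$$

For the statement about wheels we compare dimensions, as in [GP].

First we count the wheels. Start at a marked step and follow the walk. Suppose that $\alpha_i\ge1$ steps $+1$ and $\delta_i\ge0$ steps $-q/p$ lead from the $i$-th point of the wheel to the next. Then $\sum\alpha_i=q$ and $\sum\delta_i=p$, so there are $nK(n)$ possible sequences $(\alpha_i,\delta_i)$.

Each point of the wheel differs from the first by a number $\alpha-\delta q/p$ with $0\le\alpha<q$, and this number determines $\alpha$ and $\delta$. So the $n$ points are distinct, and a wheel with a chosen first point determines the sequence. Therefore there are exactly $K(n)$ wheels up to translation.

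Let $\mathfrak w\subset\Lambda_n$ be the ideal of polynomials vanishing on all wheels. Its ideal of top-degree parts, $\operatorname{gr}\mathfrak w$, is extended from an ideal of codimension $K(n)$ in $\Lambda_n^0$. In view of (5.1), it suffices to prove that $J\subset\operatorname{gr}\mathfrak w$.

Using 2.5, define a homomorphism $\varepsilon:\Lambda^*\to\Lambda_n$ by
$$
\varepsilon(\Phi(u))=\frac u{u+n}\prod_{i=1}^n\frac{u-y_i}{u-y_i-1}.
$$
It preserves the filtration by degree. On top terms it sends $\theta\mathsf p_k$ to $\sum y_i^k$. Thus $\varepsilon(P^*_\lambda)$ equals $f_\lambda$ plus terms of degree less than $|\lambda|$.

Let $\mu\in\mathbf H(p,q-n)$ contain the rectangle with $p$ rows and $q-n$ columns. The product defining $\Phi$ telescopes to
$$
\Phi(u)=\frac u{u+n}\prod_{i=1}^p\frac{u-x_i+\theta}{u-x_i}\prod_{j=1}^{q-n}\frac{u-v_j-1}{u-v_j}, \tag{5.2}
$$
where $x_i=\mu_i-(i-1)\theta$ and $v_j=j-1-\theta\mu'_j$. These points $(x,v)$ are Zariski dense. So for $\lambda\notin\mathbf H(p,q-n)$, the specialization (5.2) annihilates $P^*_\lambda$ for all complex $x,v$.

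Now let $y$ be a wheel. Take the $x_i$ to be the starting points of the steps $-\theta$, and the $v_j$ to be the starting points of the unmarked steps $+1$. Since the walk is closed, the product of $(u-\text{end})/(u-\text{start})$ over all its steps is $1$. This says that (5.2) is the value of $\varepsilon(\Phi)$ at $y$.

Hence $\varepsilon(P^*_\lambda)\in\mathfrak w$, and so $f_\lambda\in\operatorname{gr}\mathfrak w$, for every $\lambda\supset R(n,2)$. ∎

*Proof of (B).* By (A), the zero set of $J(n,l+1)$ consists of the configurations with $\sum\lceil n_i/q\rceil\le l$. Equivalently, these configurations can be divided into exactly $l$ nonempty groups of equal points, each of size at most $q$. Each list of group sizes gives an irreducible set of dimension $l$, and different partitions of $n$ give different sets. These sets are the components.

At a general point of a component the $l$ groups occupy distinct positions. There the map
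$$
\prod_i\mathbb C^{n_i}/S_{n_i}\to\mathbb C^n/S_n
$$
is étale, and (1.3) reduces to
$$
J(n,l+1)=J(n_1,2)+\dots+J(n_l,2).
$$
So the scheme is étale-locally the product of $\mathbb C^l$ with $l$ zero-dimensional schemes. By (5.1), the $i$-th of these has length $K(n_i)$ if $n_i\ge2$. If $n_i=1$, it is a reduced point, and $K(1)=1$. The multiplicity of the component is therefore $K(n_1)\cdots K(n_l)$. ∎
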